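# How Much Do Good Features Help in Misspecified Sparse Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Yang (2023) showed that an $s$-sparse linear bandit with misspecification $\varepsilon$ can be solved to error $O(\varepsilon)$ with roughly $d^s$ queries. They also proposed that, for "good" features, the dependence on $d$ nearly disappears at error $O(s\varepsilon)$. We determine how far both guarantees can be improved for bounded features that admit a well-conditioned exploration distribution.

Let the target error be $K\varepsilon$ and let $d$ be large. For exactly isotropic features, we prove a lower bound of $d^{\Omega(s/K)}$ queries for all $K\le(2-\eta)\sqrt s$, where $\eta>0$ is any constant. We match it with an algorithm making $d^{O((s/K)\log K)}$ queries. Once $K>2\sqrt s+2$, a number of queries logarithmic in $d$ suffices. The exponent of $d$ therefore decreases like $s/K$ until it is about $\sqrt s$, and then jumps to zero. The lower bound comes from an equality test that adds up bounded functions of short local views. The matching upper bound extends a Chang-type theorem of Sanders from group characters to arbitrary bounded systems.

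## 1 Introduction

Suppose that a linear model in $\mathbb R^d$ predicts every reward of a bandit to within $\varepsilon$. Finding an $O(\varepsilon)$-optimal action can still take exponentially many queries (Du et al., 2020), and with polynomially many queries the achievable error is about $\varepsilon\sqrt d$ (Lattimore et al., 2020).

Dong and Yang (2023) asked whether an $s$-sparse parameter changes this. They obtained error $O(\varepsilon)$ with $O(\varepsilon^{-s}d^s)$ queries, and error $O(\varepsilon\sqrt s)$ with $\tilde O(s)\binom ds$ queries. Their lower bound for error $K\varepsilon$ is $\exp(\Omega(s/K))$ when $d$ is large, and does not grow with $d$. They also proposed that error $O(s\varepsilon)$ needs only $\mathrm{poly}(s/\varepsilon)$ queries when the features are good.

A guarantee of the last kind requires a hypothesis on the features. If the actions are $e_1,\dots,e_d$ and the parameter is an unknown $e_i$, then any error below $1$ costs $\Omega(d)$ queries. Taking $\varepsilon=1/\log d$ shows that the bounds in Sections 6 and 7 of their paper cannot hold in the generality stated there. We do not use those bounds.

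The usual hypothesis in sparse bandits is that the features are bounded and that some distribution on actions has a well-conditioned second-moment matrix (Hao et al., 2020). A standard argument then gives error $O(\varepsilon\sqrt s)$ from $\mathrm{poly}(s)\log d$ queries. One might expect a smaller error to cost only a larger function of $s$. This is true for the hypercube, where $2^{O(s)}\log d$ random actions display every sign pattern on every $2s$ coordinates and so give error $O(\varepsilon)$. We show that it is false for general well-conditioned features, and we find the true cost.

**Contribution.** We state the results here for isotropic features, with $s$ a large constant and $d\to\infty$.

- We prove that error $K\varepsilon$ requires $d^{\Omega(s/K)}$ queries for all $1\le K\le(2-\eta)\sqrt s$ (Theorem 2). In particular, error $1.99\,\varepsilon\sqrt s$ requires $d^{\Omega(\sqrt s)}$ queries.
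- We give an algorithm making $d^{O((s/K)\log K)}$ queries throughout this range, for $K\ge8$ (Theorem 1). Hence the exponent is tight up to a factor $O(\log K)$. Already at error $O(\varepsilon)$, the exponent can be made any fixed fraction of $s$.
- We show that $O(\log d)$ queries suffice when $K>2\sqrt s+2$ (Theorem 3). Hence the constant $2$ in the lower bound is optimal.

On the scale $s^\delta\varepsilon$ used by Dong and Yang, the query complexity for well-conditioned features is $d^{\tilde\Theta(s^{1-\delta})}$ for $0<\delta<1/2$, and at most logarithmic in $d$ for $\delta>1/2$.

## 2 Related work

**Misspecified bandits.** Du et al. (2020) and Lattimore et al. (2020) prove lower bounds by hiding one good action among many that look identical. The last step of our lower bound is their argument. Du, Yang and Wang (2024) extend the $d^s$-type guarantee to reinforcement learning. These works do not consider the dependence on $d$ for sparse parameters under a conditioning assumption.

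**Sparse bandits with well-conditioned features.** Hao et al. (2020) obtain regret bounds that depend only logarithmically on $d$ in the well-specified model, and Jang et al. (2022) sharpen them. They assume a lower bound on the smallest eigenvalue. Our Theorems 2 and 3 apply under that assumption alone, while Theorem 1 also uses a bound on the largest eigenvalue. From Hao et al. we borrow the use of one coordinate to make informative actions unprofitable.

**Large spectra of bounded functions.** Chang (2002) showed that the large Fourier coefficients of a dense set are generated by few characters; see also Lee (2017). The closest precursor of our Lemma 1 is Theorem 2.2 of Sanders (2007). It says that if $\|f\|_\infty=1$ and $\|\hat f\|_1\le A$, then the characters with coefficient at least $\tau$ in modulus are generated by $O(\tau^{-1}(1+\log A))$ characters. Riesz products are the classical tool for such results. Arbitrary features have no group law, and we replace it with an exchange argument.

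The addressing function is the standard example of a Fourier-sparse function of large Fourier dimension (Sanyal, 2019; Chakraborty et al., 2020). Our exploration actions are modelled on it.

**Local views.** Our equality test uses the orthogonal decomposition of Efron and Stein (1981). In comparing a large separated family with coarse views of it, the test is related in spirit to the counterexample to entropy duality of OpenAI (2026). We use no result from that work.

## 3 Preliminary

The actions are the rows of a known finite matrix $\Phi$ with $d\ge2$ columns. Querying an action $a$ returns the deterministic reward
$$r_a=\langle a,\theta^*\rangle+\nu_a,\qquad |\nu_a|\le\varepsilon,\qquad \|\theta^*\|_0\le s .$$
The learner knows $s$ and $\varepsilon>0$. An action $\hat a$ is *$\Delta$-optimal* if $r_{\hat a}\ge\max_a r_a-\Delta$. We write $\theta_S$ for $\theta$ with its coordinates outside $S$ set to zero.

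**Definition 1.** Let $0<\lambda\le1$ and $\Lambda\ge\lambda$. The matrix $\Phi$ is *$(\lambda,\Lambda)$-conditioned* if its entries lie in $[-1,1]$ and some distribution $\mu$ on its rows satisfies
$$\lambda I\preceq\Sigma:=\mathbb E_{a\sim\mu}[aa^\top]\preceq\Lambda I .$$
It is *isotropic* if this holds with $\lambda=\Lambda=1$.

By Carathéodory's theorem, we may assume that $\mu$ is supported on at most $d(d+1)/2+1\le d^2$ rows.

We treat $\lambda$ and $\Lambda$ as constants. Let $Q(d,s,K)$ be the number of queries needed to output a $K\varepsilon$-optimal action with probability at least $2/3$, in the worst case over $(\lambda,\Lambda)$-conditioned matrices and admissible rewards. Algorithms may be adaptive and randomized, and computation is free. By rescaling, $Q$ does not depend on $\varepsilon$.

An action is *greedy* for $\hat\theta$ if it maximizes $\langle a,\hat\theta\rangle$. Since $\|a\|_\infty\le1$ for all actions, a greedy action $\hat a$ satisfies
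$$\max_a r_a-r_{\hat a}\le2\varepsilon+2\|\hat\theta-\theta^*\|_1. \tag{1}$$

Dong and Yang normalize so that $\|a\|_2\le1$ and $\|\theta^*\|_2\le1$. To compare, replace $(\Phi,\theta^*)$ by $(\Phi/\sqrt d,\sqrt d\,\theta^*)$. Our algorithms need no bound on $\theta^*$. Our hard instances have $\|\theta^*\|_1=O(K\varepsilon)$, so they meet that normalization when $\varepsilon$ is a small multiple of $1/(K\sqrt d)$.

## 4 Main Results

Section 4.1 gives the algorithm, and Section 4.2 shows that its exponent is nearly optimal.

### 4.1 An Algorithm that Breaks the $d^s$ Barrier

The algorithm first queries the support of $\mu$. Any two parameters consistent with the answers differ by a sparse vector whose linear function is uniformly small on that support. We show that most of the $\ell_1$ mass of such a vector can be located by naming a few of its coordinates. Each remaining coordinate that matters comes from a list whose length does not depend on $d$.

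In this subsection and Appendix A, expectations are over $a\sim\mu$. Put
$$\phi_i(a)=a_i,\qquad f_\theta=\sum_i\theta_i\phi_i,\qquad \omega=\lambda2^{-2s-4}.$$
For $A\ge2$, let
$$\mathcal F_A=\{\theta\in\mathbb R^d:\ \|\theta\|_0\le2s,\ \ \|\theta\|_1\le A,\ \ |f_\theta|\le1\text{ on }\operatorname{supp}\mu\}.$$

A *monomial over* $B\subseteq[d]$ is a product $\prod_{i\in B}\phi_i^{e_i}$ with all $e_i\in\{0,1,2\}$. The set $B$ *predicts* an index $v$ if $|\mathbb E[\phi_vh]|>\omega$ for some monomial $h$ over $B$. This notion does not depend on $\theta$.

If $|h|\le1$ and $w_v=\mathbb E[\phi_vh]$, then $\|w\|_2^2=\mathbb E[f_wh]\le\sqrt\Lambda\,\|w\|_2$, so $\|w\|_2^2\le\Lambda$. Hence a set of size at most $2s$ predicts at most
$$L:=3^{2s}\Lambda/\omega^2 \tag{2}$$
indices.

Given $\theta$ with support $M$ and a set $B\subseteq M$, form $\operatorname{cl}(B)$ by repeatedly adding an element of $M$ predicted by the current set, until none remains. Prediction is monotone in $B$, so $\operatorname{cl}$ is well defined, monotone and idempotent.

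**Lemma 1.** *Let $\theta\in\mathcal F_A$ have support $M$, let $\tau>0$, and put*
$$\operatorname{Spec}=\{i\in M:|\mathbb E[f_\theta\phi_i]|\ge\tau\}.$$
*There is a set $B\subseteq M$ with $|B|\le30\lceil\log_2A\rceil/\tau$ and $\operatorname{Spec}\subseteq\operatorname{cl}(B)$.*

The proof is in Appendix A. Bessel's inequality alone would give $|B|\le\Lambda/\tau^2$, which is too weak for our purpose.

**Lemma 2.** *The set $\mathcal F_A$ can be partitioned into at most*
$$\big(17(L+1)\big)^{2s}\,(d+1)^{960\,s\lceil\log_2A\rceil/(\lambda A)}$$
*sets of $\ell_1$-diameter at most $A/2$.*

*Proof.* Let $\tau=\lambda A/(32s)$, so that $\omega A\le\tau$. Given $\theta\in\mathcal F_A$, take $B$ from Lemma 1, and put $W=\operatorname{cl}(B)$ and $U=M\setminus W$.

For $u\in U$ we have $|(\Sigma\theta)_u|<\tau$, because $u\notin\operatorname{Spec}$. We also have $|\Sigma_{uv}|\le\omega$ for all $v\in W$, because $W$ does not predict $u$. Therefore
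$$\frac{\lambda}{2s}\|\theta_U\|_1^2\le\theta_U^\top\Sigma\theta_U=\theta_U^\top\Sigma\theta-\theta_U^\top\Sigma\theta_W\le(\tau+\omega A)\|\theta_U\|_1 .$$
This gives $\|\theta_U\|_1\le A/8$.

There are at most $(d+1)^{30\lceil\log_2A\rceil/\tau}$ possible sets $B$. By (2), each leads to at most $(L+1)^{2s}$ possible sets $W$. For each $W$, the $\ell_1$ ball of radius $A$ in $\mathbb R^W$ has an $(A/8)$-net of size at most $17^{2s}$. Every $\theta\in\mathcal F_A$ is within $A/4$ of one of these net points. Assigning each $\theta$ to such a point gives the partition. ∎

> **Algorithm 1: Explore and Refine**
>
> 1. Query every action in $\operatorname{supp}\mu$. Let $\mathcal V$ be the set of $s$-sparse $\theta$ with $|r_a-\langle a,\theta\rangle|\le\varepsilon$ for all these actions.
> 2. Put $A_i=2^iK/8$. Let $i^*\ge0$ be the least integer with $A_{i^*}\ge\sqrt{2s/\lambda}$. Start with the single cell $\mathcal V$.
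> 3. For $i=i^*,\dots,1$, refine each cell as follows. Pick a point $\theta'$ in the cell, and split the cell according to which part of $\mathcal F_{A_i}$ in Lemma 2 contains $(\theta-\theta')/(2\varepsilon)$.
> 4. Pick one point in each final cell and query a greedy action for it.
> 5. Output the queried action with the largest reward.

**Theorem 1.** *For $K\ge8$, Algorithm 1 outputs a $K\varepsilon$-optimal action after at most*
$$d^2+e^{O(s^2\log2s)}\cdot d^{\,Cs\log K/(\lambda K)}$$
*queries. Here $C$ is absolute, and the constant in $O(\cdot)$ depends only on $\lambda$ and $\Lambda$.*

*Proof.* We begin with correctness. For $\theta,\theta'\in\mathcal V$, the vector $w=(\theta-\theta')/(2\varepsilon)$ is $2s$-sparse and has $|f_w|\le1$ on $\operatorname{supp}\mu$. Thus $\lambda\|w\|_2^2\le1$ and $\|w\|_1\le\sqrt{2s/\lambda}$.

It follows by induction that every cell has $\ell_1$-diameter at most $2\varepsilon A_i$ before round $i$. The rescaled differences in step 3 therefore lie in $\mathcal F_{A_i}$, and the final cells have diameter at most $K\varepsilon/4$. One final cell contains $\theta^*$. By (1), the action queried for that cell has suboptimality at most $2\varepsilon+K\varepsilon/2\le K\varepsilon$, and the output is at least as good.

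Now we count queries. Step 1 uses at most $d^2$. The number of final cells is at most the product of the bounds of Lemma 2 over $i^*=O(\log2s)$ rounds. The theorem follows from $\log(L+1)=O(s)$ and
$$\sum_{i\ge1}\frac{\lceil\log_2A_i\rceil}{A_i}=O\Big(\frac{\log K}{K}\Big).\qquad∎$$

### 4.2 Lower bound

A hard instance must meet two requirements.

First, a parameter of $\ell_1$ mass about $K\varepsilon$ must be invisible to all exploration actions. We spread it over about $s/K$ blocks, each carrying a row of a Hadamard matrix of order about $K$. An exploration action will be orthogonal to all but about a $1/K$ fraction of these blocks.

Second, the action that is good for one parameter must reveal nothing under any other parameter. If that action simply counted shared blocks, two parameters could share only $O(s/K^2)$ blocks, which would limit the exponent to $O(s/K^2)$. To reach $s/K$, we must allow a constant fraction of the blocks to be shared and cancel their contribution. The following object does this.

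**Definition 2.** Fix $\gamma\in(0,1)$, an integer $R\ge1$, and disjoint sets $Z_1,\dots,Z_t$ of sizes $n_1,\dots,n_t$. A *local equality test of size $N$* consists of views $\pi_z:[N]\to[R]$ and functions $h_{y,z}:[R]\to[-1,1]$, for $z\in\bigcup_lZ_l$ and $y\in[N]$, such that for all $x,y\in[N]$,
$$\Bigg|\sum_{l=1}^t\frac{\gamma^{l-1}}{n_l}\sum_{z\in Z_l}h_{y,z}(\pi_z(x))-\big(2\cdot\mathbf 1\{x=y\}-1\big)\Bigg|\le\gamma^t. \tag{3}$$

There is always a trivial test of size $R$. Take $\pi_z(x)=x$, let $h_{y,z}(x)=2\cdot\mathbf 1\{x=y\}-1$ for $z\in Z_1$, and let the other functions vanish. Much larger tests exist.

**Lemma 3.** *Let $\gamma<1$ be a power of $1/2$, and put $\beta_l=2^{28l}\gamma^{-2}$. Let $q$ be a positive integer with no prime factor other than $2$ and $3$, and put $n_l=q\beta_l$. If $\log_2R\ge(n_1+\dots+n_t)^{4t}$, there is a local equality test of size $N\ge R^{q/16}$.*

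The proof is in Appendix B. The first level tests equality up to a constant error, and each later level corrects the error of the earlier ones. Later levels have more views but far less weight, so they can be hidden in smaller Hadamard blocks.

**Theorem 2.** *For every $\lambda\in(0,1]$ and $\eta\in(0,1)$, there are $c>0$ and $s_0$ with the following property. Let $s\ge s_0$ and $1\le K\le(2-\eta)\sqrt{s/\lambda}$. Then*
$$Q(d,s,K)\ge d^{\,cs/K}\qquad\text{whenever }\log_2d\ge s^{5\log_2s}.$$
*Moreover, $Q(d,s,K)\ge\frac23\lfloor d/s\rfloor-1$ for every $d\ge s$. Both bounds hold for feature matrices with $\Sigma=\lambda I$.*

*Proof.* Constants in this proof depend only on $\lambda$ and $\eta$.

**Step 1: parameters.** Let $\zeta$ be a power of $1/2$ with $\zeta\le\min\{\sqrt\lambda,\eta/100\}$. Put $\kappa=2^{-28}\zeta$ and $\gamma=\kappa\zeta$, and define $\beta_l$ as in Lemma 3.

Kronecker products give Hadamard matrices of every order $\beta_12^i12^j$ with $i,j\ge0$. Since $\log_212$ is irrational, there is a constant $Y_0$ such that every interval $[Y,(1+\zeta)Y]$ with $Y\ge Y_0$ contains such an order. Choose such an order $b$ for
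$$Y=\max\{Y_0,\ (1+9\zeta)\sqrt\lambda\,K/2\}.$$
Then $b=O(K)$. For large $s$,
$$(1+2\zeta)b^2\le\max\{2Y_0^2,\ e^{22\zeta-\eta}s\}\le s-1 .$$
Let $p\ge1$ be the largest power of two with $(1+2\zeta)pb^2\le s-1$, so that $p\ge s/(4b^2)$. Put
$$q=pb/\beta_1=\Omega(s/K),\qquad n_l=q\beta_l=2^{28(l-1)}pb .$$
The integer $q$ has no prime factor other than $2$ and $3$.

Let $t$ be the largest integer with $b\kappa^{t-1}\ge1$. Put $b_1=b$. For $2\le l\le t$, let $b_l$ be the largest power of two not exceeding $b\kappa^{l-1}$. Since $n_lb_l\le pb^2\zeta^{l-1}$,
$$1+\sum_{l=1}^t n_lb_l\le s. \tag{4}$$
Next, $b_1$ divides $n_1$, and $n_l\ge b_l\ge b\kappa^{l-1}/2$ for all $l$. Hence
$$\sum_{l=1}^t\gamma^{l-1}\frac{\lceil n_l/b_l\rceil}{n_l}\le\frac1b+\frac4b\sum_{l\ge2}\zeta^{l-1}\le\frac{1+8\zeta}{b}. \tag{5}$$
Finally, put $\alpha=\varepsilon b/((1+8\zeta)\sqrt\lambda)$. The maximality of $t$ gives $\gamma^t\le\zeta/b$. Together with the choice of $b$, this yields
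$$2\alpha>K\varepsilon,\qquad \alpha\gamma^t\le\varepsilon. \tag{6}$$

Let $R=\lfloor d/s\rfloor$. Fix any local equality test with these parameters, and let $N$ be its size.

**Step 2: features.** Let $H_l(1),\dots,H_l(b_l)\in\{\pm1\}^{b_l}$ be the rows of a Hadamard matrix. Give each $z\in Z_l$ a colour $\chi(z)\in[b_l]$, using each colour at most $\lceil n_l/b_l\rceil$ times.

There is one offset coordinate. For each $z\in Z_l$ and $v\in[R]$, there is also a block $(z,v)$ of $b_l$ coordinates. By (4), this uses at most $Rs\le d$ coordinates. Call the remaining coordinates spare. There are two kinds of action.

- An *exploration action* is specified by addresses $i_l\in[b_l]$ for $l\le t$, a sign $\sigma_{z,v}$ for each block, and a sign for each spare coordinate. Its offset is $-\sqrt\lambda$. For $z\in Z_l$, its block $(z,v)$ is $\sqrt\lambda\,\sigma_{z,v}H_l(i_l)$. Each spare coordinate is $\sqrt\lambda$ times its sign.
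- The *candidate action* $a_y$, for $y\in[N]$, has block $(z,v)$ equal to $h_{y,z}(v)H_l(\chi(z))$ for $z\in Z_l$. Its other coordinates are zero.

All entries lie in $[-1,1]$. Let $\mu$ choose all addresses and signs independently and uniformly. Within a block the second-moment matrix is $\lambda I$, because a Hadamard matrix has orthogonal columns. All other off-diagonal moments vanish because of the independent signs. Thus $\Sigma=\lambda I$.

**Step 3: rewards.** For $x\in[N]$, define $\theta_x$ as follows. Its offset is $\alpha/\sqrt\lambda$. For each $z\in Z_l$, its block $(z,\pi_z(x))$ is
$$\frac{\alpha\gamma^{l-1}}{n_lb_l}\,H_l(\chi(z)).$$
All other coordinates are zero. By (4), $\theta_x$ is $s$-sparse.

For an exploration action $a$, the offset contributes $-\alpha$ to $\langle a,\theta_x\rangle$. An element $z\in Z_l$ contributes $\pm\sqrt\lambda\,\alpha\gamma^{l-1}/n_l$ if $\chi(z)=i_l$, and zero otherwise. By (5),
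$$|\langle a,\theta_x\rangle+\alpha|\le\sqrt\lambda\,\alpha\,\frac{1+8\zeta}{b}=\varepsilon .$$
For a candidate action,
$$\langle a_y,\theta_x\rangle=\alpha\sum_{l=1}^t\frac{\gamma^{l-1}}{n_l}\sum_{z\in Z_l}h_{y,z}(\pi_z(x)).$$
By (3) and (6), this is within $\varepsilon$ of $\alpha$ when $y=x$, and within $\varepsilon$ of $-\alpha$ otherwise.

The reward function equal to $\alpha$ at $a_x$ and to $-\alpha$ at every other action is therefore admissible. By (6), $a_x$ is its only $K\varepsilon$-optimal action.

**Step 4: counting queries.** Draw $x$ uniformly from $[N]$, and fix the random bits of an algorithm making $n$ queries. Run it with every answer equal to $-\alpha$. It queries or outputs at most $n+1$ actions. Unless $a_x$ is among them, the true run is identical and fails. The success probability is thus at most $(n+1)/N$, which gives $Q\ge\frac23N-1$.

The trivial test now proves the second claim. For the first, note that $\sum_ln_l\le s$ and, for large $s$, $t\le\log_2s$. The hypothesis on $d$ then gives $\log_2R\ge s^{4t}$ and $R\ge\sqrt d$. By Lemma 3,
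$$Q\ge\tfrac23d^{q/32}-1\ge d^{q/64},$$
and $q=\Omega(s/K)$. ∎

**Remark.** The exponent in Theorem 2 is $\Omega(\sqrt s)$ throughout its range. So for isotropic features, no bound of the form $F(s)\,d^{O(1)}$ holds at error $(2-\eta)\varepsilon\sqrt s$, whatever the function $F$.

## 5 A $\log d$-Query Algorithm above the Threshold

It remains to show that the range of $K$ in Theorem 2 cannot be extended. We sample from $\mu$ instead of querying its whole support. An arbitrary consistent parameter then gives error $O(\varepsilon\sqrt{s/\lambda})$, by the usual restricted-eigenvalue argument. For the sharp constant, we use the centre of the consistent set and try several truncations of it.

> **Algorithm 2: Centre and Truncate** (with parameter $0<\xi\le1/2$)
>
> 1. Query $n=\lceil C's^2\log d/(\lambda\xi)^2\rceil$ independent samples from $\mu$, where $C'$ is a large absolute constant. Let $\mathcal V$ be the set of $s$-sparse parameters that fit every answer to within $\varepsilon$.
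> 2. Let $\bar\theta$ be the centre of the smallest Euclidean ball containing $\mathcal V$. Declare failure if $\mathcal V$ is unbounded or the radius exceeds $\rho:=(1+\xi)\varepsilon/\sqrt\lambda$.
> 3. Put $J=\{i:|\bar\theta_i|>\xi\rho/\sqrt s\}$. For each $S\subseteq J$ with $|S|\le s$, query a greedy action for $\bar\theta_S$.
> 4. Output the queried action with the largest reward.

**Theorem 3.** *If $\eta\in(0,1)$ and $K\ge(2+\eta)\sqrt{s/\lambda}+2$, then*
$$Q(d,s,K)\le O\Big(\frac{s^2\log d}{\lambda^2\eta^2}\Big)+\Big(\frac9\eta\Big)^{2s}.$$
*If $K\ge8\sqrt{s/\lambda}+2$, then $Q(d,s,K)=O(s^2\log d/\lambda^2)$. The constants are absolute.*

*Proof.* Let $\hat\Sigma$ be the empirical second-moment matrix. By Hoeffding's inequality, with probability at least $2/3$ all entries of $\hat\Sigma-\Sigma$ have absolute value at most $\xi\lambda/(2s)$. On this event,
$$w^\top\hat\Sigma w\ge(1-\xi)\lambda\|w\|_2^2\qquad\text{for all $2s$-sparse }w. \tag{7}$$
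In particular, $\mathcal V$ is compact.

Let $\rho_0$ be the radius of its smallest enclosing ball. The centre $\bar\theta$ is the mean of a distribution on points of $\mathcal V$ at distance exactly $\rho_0$ from $\bar\theta$. Draw $\theta,\theta'$ independently from this distribution. For each sampled action $a$, the variable $\langle a,\theta\rangle$ lies within $\varepsilon$ of $r_a$, so its variance is at most $\varepsilon^2$. By (7),
$$2\rho_0^2=\mathbb E\|\theta-\theta'\|_2^2\le\frac{2\varepsilon^2}{(1-\xi)\lambda}\le2\rho^2 .$$
So the algorithm does not fail, and $\|\theta^*-\bar\theta\|_2\le\rho$.

For $S=J\cap\operatorname{supp}\theta^*$,
$$\|\theta^*-\bar\theta_S\|_1\le\sum_{i\in\operatorname{supp}\theta^*}|\theta_i^*-\bar\theta_i|+s\cdot\frac{\xi\rho}{\sqrt s}\le(1+\xi)^2\varepsilon\sqrt{s/\lambda}.$$
With $\xi=\eta/5$, inequality (1) shows that the output is $K\varepsilon$-optimal.

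Whenever step 3 is reached, $\|\theta^*-\bar\theta\|_2\le\rho$ implies $|J|\le s+s/\xi^2$. That step therefore makes at most $(e(1+\xi^{-2}))^s\le(9/\eta)^{2s}$ queries.

For the last claim, take $\xi=1/2$, stop after step 1, and output a greedy action for any $\hat\theta\in\mathcal V$. By (7), $\|\hat\theta-\theta^*\|_1\le4\varepsilon\sqrt{s/\lambda}$, and (1) applies. ∎

The three theorems combine as follows.

**Corollary 1.** *Let $\operatorname{ex}(s,K)=\limsup_{d\to\infty}\log Q(d,s,K)/\log d$. For fixed $\lambda,\Lambda,\eta$ and all large $s$,*
$$\Omega\Big(\frac sK\Big)\le\operatorname{ex}(s,K)\le O\Big(\frac{s\log K}{K}\Big)\qquad\text{if }8\le K\le(2-\eta)\sqrt{s/\lambda},$$
*whereas $\operatorname{ex}(s,K)=0$ if $K>2\sqrt{s/\lambda}+2$.*

## 6 Conclusions

For well-conditioned features, the smallest error achievable with logarithmic dependence on $d$ is $(2+o(1))\varepsilon\sqrt{s/\lambda}$ as $s\to\infty$. Allowing any fixed power of $d$ does not improve even the leading constant. Below this threshold, the optimal exponent of $d$ at error $K\varepsilon$ is $s/K$, up to a factor $O(\log K)$.

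Three questions remain open.

- Is the factor $\log K$ necessary? A similar gap appears between the addressing function and the bound on Fourier dimension of Sanyal (2019).
- Does Theorem 1 hold with no bound on the largest eigenvalue?
- What is the complexity below the threshold when $d$ is polynomial in $s$? Our bounds match only when $d$ is much larger.

## A Proof of Lemma 1

If $\tau>1$, then $\operatorname{Spec}$ is empty, so assume $\tau\le1$. Write
$$f=f_\theta,\qquad \phi_S=\prod_{i\in S}\phi_i,\qquad k_0=\lceil\log_2A\rceil,\qquad n_0=14k_0/\tau\ge14 .$$

For $T\subseteq M$, an *exchange* is a pair $j\in M\setminus T$, $T'\subseteq T$ with
$$T'\subseteq\operatorname{cl}\big((T\setminus T')\cup\{j\}\big).$$
An exchange lets one index replace all of $T'$ in a generating set.

**Lemma 4.** *Let $T\subseteq\operatorname{Spec}$ have size $n>n_0$, and suppose that no $v\in T$ is predicted by $T\setminus\{v\}$. Then there is an exchange with $|T'|\ge(n/n_0)^2$.*

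*Proof.* Let $D$ be the least positive integer such that every exchange has $|T'|\le D$. Since $(n/n_0)^2>1$, it suffices to prove $D\ge(n/n_0)^2$.

**Step 1: the products are nearly orthogonal.** Let $S\ne S'$ be subsets of $T$, and take $v\in S\triangle S'$. Then $\phi_S\phi_{S'}$ is $\phi_v$ times a monomial over $T\setminus\{v\}$. Hence
$$|\mathbb E[\phi_S\phi_{S'}]|\le\omega. \tag{8}$$
Since $2^n\omega\le1/2$, the Gram matrix of $(\phi_S)_{S\subseteq T}$ has norm at most $2$. So, for every $j$,
$$\sum_{S\subseteq T}\big(\mathbb E[\phi_j\phi_S]\big)^2\le2. \tag{9}$$

**Step 2: each feature correlates with few products.** For $j\in M$ and $k\ge1$, let
$$\mathcal S_{j,k}=\{S\subseteq T:\ |S|=k,\ \ |\mathbb E[\phi_j\phi_S]|>\omega\}.$$
We claim that $|\mathcal S_{j,k}|\le(eD)^k$. If $j\in T$, then (8) shows that the family has at most one member.

Suppose that $j\notin T$. Choose a maximal sequence $S_1,\dots,S_\ell$ in $\mathcal S_{j,k}$ such that each $S_i$ contains an element $v_i$ outside $S_1\cup\dots\cup S_{i-1}$. Put $T'=\{v_1,\dots,v_\ell\}$. The set $S_i$ contains none of $v_{i+1},\dots,v_\ell$. Thus the monomial $\phi_j\phi_{S_i\setminus\{v_i\}}$ shows that $v_i$ is predicted by
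$$(T\setminus T')\cup\{j,v_1,\dots,v_{i-1}\}.$$
By induction on $i$, the pair $(j,T')$ is an exchange, so $\ell\le D$.

By maximality, every member of $\mathcal S_{j,k}$ lies in $S_1\cup\dots\cup S_\ell$, which has at most $Dk$ elements. Therefore $|\mathcal S_{j,k}|\le\binom{Dk}{k}\le(eD)^k$, as claimed. Cauchy–Schwarz and (9) now give
$$\sum_{S\subseteq T,\ |S|=k}|\mathbb E[\phi_j\phi_S]|\le\sqrt{2(eD)^k}+2^n\omega\le2(eD)^{k/2}. \tag{10}$$

**Step 3: a Riesz product.** Let $\sigma_v$ be the sign of $\mathbb E[f\phi_v]$, and define
$$P(u)=\mathbb E\Big[f\prod_{v\in T}(1+u\sigma_v\phi_v)\Big]=\sum_kp_ku^k .$$
For $|u|\le1$ the product is nonnegative, and by (8) its expectation is at most $1+2^n\omega\le2$. Thus $|P|\le2$ on $[-1,1]$.

Since $T\subseteq\operatorname{Spec}$, we have $p_1\ge n\tau$. By (10) and $\|\theta\|_1\le A$, we have $|p_k|\le2A(eD)^{k/2}$ for $k\ge1$.

Put $u_0=1/(2\sqrt{eD})$. On $[-1,1]$, the polynomial $\sum_{k\le k_0}p_k(u_0u)^k$ is bounded in absolute value by
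$$2+\sum_{k>k_0}2A\,2^{-k}\le4 .$$
Bernstein's inequality states that a real polynomial of degree at most $k_0$, bounded by $1$ on $[-1,1]$, has derivative at most $k_0$ in absolute value at $0$. It gives $n\tau u_0\le4k_0$. Hence
$$n\le8\sqrt e\,k_0\sqrt D/\tau\le n_0\sqrt D.\qquad∎$$

*Proof of Lemma 1.* We maintain sets $B\subseteq M$ and $T\subseteq\operatorname{Spec}$ with $\operatorname{Spec}\subseteq\operatorname{cl}(B\cup T)$. Start from $B=\emptyset$ and $T=\operatorname{Spec}$. While $|T|>n_0$, do one of the following.

- If some $v\in T$ is predicted by $T\setminus\{v\}$, delete $v$ from $T$.
- Otherwise, take the exchange from Lemma 4, add $j$ to $B$, and delete $T'$ from $T$.

Both moves preserve the invariant and shrink $T$. An exchange increases $1/|T|$ by at least $|T'|/|T|^2\ge n_0^{-2}$, where $1/0=\infty$. Before each move, $1/|T|<1/n_0$. So there are at most $n_0+1$ exchanges.

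The final set $B\cup T$ has size at most $2n_0+1\le30k_0/\tau$, and it is the required generating set. ∎

## B Proof of Lemma 3

The elements of $[N]$ will be words of an error-correcting code, and a view will show a $1/q$ fraction of a word. Equality is then a smooth function of the fraction of positions at which two words agree. We first show how to recover such a function from the views.

**A smooth step.** We use the classical infinite convolution of intervals. Let $X_i$, $i\ge1$, be independent and uniform on $[0,2^{-i-2}]$, and put
$$\varphi(w)=\mathbb E\operatorname{sgn}\Big(w-\frac34-\sum_{i\ge1}X_i\Big).$$
Then $|\varphi|\le1$, $\varphi=-1$ on $[0,3/4]$, and $\varphi(1)=1$.

Differentiating a convolution with the uniform density on an interval of length $\ell$ replaces it by a difference quotient, which has norm at most $2/\ell$ on bounded functions. Applying this to the first $k$ intervals shows that $\varphi$ is smooth and
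$$\|\varphi^{(k)}\|_\infty\le\prod_{i=1}^k2^{i+3}\le2^{4k^2}. \tag{11}$$

**Mixed differences.** Let $J_1,\dots,J_l$ be disjoint sets of sizes $\beta_1,\dots,\beta_l$. Let $\Omega$ be a finite probability space carrying variables $u_j$, for $j\in\bigcup_iJ_i$, that are uniform on $[q]$ and $2l$-wise independent. Let $g:\Omega\to[0,1]$.

Draw $z_i=(j_i,v_i)$ independently and uniformly from $Z_i=J_i\times[q]$. For $I\subseteq[l]$, put
$$G_I=\mathbb E_\Omega\big[g\mid u_{j_i}=v_i\text{ for all }i\in I\big].$$
This is a function of $z_I=(z_i)_{i\in I}$. Define
$$\mathcal D_l(g)=\mathbb E_{z_1,\dots,z_l}\sum_{I\subseteq[l]}(-1)^{|I|}\varphi(G_I).$$
In particular, $\mathcal D_0(g)=\varphi(\mathbb Eg)$.

**Lemma 5.** *We have $|\mathcal D_l(g)|\le2^{7l^2}\prod_{i\le l}\beta_i^{-1/2}\le\gamma^l$.*

*Proof.* The second inequality holds because the product equals $\gamma^l2^{-7l(l+1)}$. The first is immediate for $l=0$, so let $l\ge1$. For disjoint $S,P\subseteq[l]$, define
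$$\Gamma_{S,P}=\sum_{I\subseteq S}(-1)^{|S\setminus I|}G_{I\cup P},\qquad\Gamma_S=\Gamma_{S,\emptyset}.$$

**Step 1: one factor.** Fix $z_P$ and condition $\Omega$ on the corresponding event. The variables indexed by $\bigcup_{i\in S}J_i$ remain uniform and $2|S|$-wise independent.

For $\mathbf j\in\prod_{i\in S}J_i$, let $V_{\mathbf j}$ be the space of functions of $(u_{j_i})_{i\in S}$ that have mean zero in each variable separately. These spaces are mutually orthogonal. For fixed $\mathbf j$, the function $(v_i)_{i\in S}\mapsto\Gamma_{S,P}$ is the orthogonal projection of $g$ onto $V_{\mathbf j}$. Bessel's inequality, averaged over $\mathbf j$, gives
$$\mathbb E_{z_S}\Gamma_{S,P}^2\le\prod_{i\in S}\beta_i^{-1}.$$

If $S\subseteq W\subseteq[l]$, then $\Gamma_W$ is a signed sum of the $\Gamma_{S,P}$ over $P\subseteq W\setminus S$. Hence, for every value of $z_{W\setminus S}$,
$$\mathbb E_{z_S}|\Gamma_W|\le2^l\prod_{i\in S}\beta_i^{-1/2}. \tag{12}$$

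**Step 2: several factors.** Suppose that $W_1,\dots,W_k$ cover $[l]$ and $k\le l$. Put $S_m=W_m\setminus(W_1\cup\dots\cup W_{m-1})$. These sets are disjoint and cover $[l]$, and $\Gamma_{W_1},\dots,\Gamma_{W_{m-1}}$ do not depend on $z_{S_m}$. Integrate over $z_{S_k},z_{S_{k-1}},\dots,z_{S_1}$ in that order, applying (12) each time. This gives
$$\mathbb E\prod_{m=1}^k|\Gamma_{W_m}|\le2^{l^2}\prod_{i\le l}\beta_i^{-1/2}. \tag{13}$$

**Step 3: the chain rule.** For $w\in[0,1]^l$, let
$$F(w)=\sum_{W\subseteq[l]}\Gamma_W\prod_{i\in W}w_i .$$
This function is multilinear and equals $G_I$ at the indicator vector of $I$. So it takes values in $[0,1]$. The fundamental theorem of calculus and the chain rule give
$$\sum_{I\subseteq[l]}(-1)^{l-|I|}\varphi(G_I)=\int_{[0,1]^l}\sum_{\mathcal P}\varphi^{(|\mathcal P|)}(F(w))\prod_{S\in\mathcal P}\partial_SF(w)\,dw,$$
where $\mathcal P$ ranges over the partitions of $[l]$.

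There are at most $2^{l^2}$ partitions. Since $|\partial_SF|\le\sum_{W\supseteq S}|\Gamma_W|$, each partition contributes at most $2^{l^2}$ products of the kind bounded in (13). By (11), each derivative of $\varphi$ that appears is at most $2^{4l^2}$ in absolute value. Taking expectations and multiplying these bounds proves the lemma. ∎

*Proof of Lemma 3.* **The positions.** Let $J=J_1\cup\dots\cup J_t$, so that $q|J|=n_1+\dots+n_t$. We need a small uniform probability space $\Omega$ with $2t$-wise independent variables $(u_j)_{j\in J}$, each uniform on $[q]$.

Write $q$ as a product of at most two prime powers. For each such prime power $q'$, choose an extension of $\mathbb F_{q'}$ of size between $|J|$ and $q'|J|$. Evaluate a uniformly random polynomial of degree less than $2t$ at $|J|$ distinct points of this field, and apply a surjective linear map to $\mathbb F_{q'}$. The product of these constructions is a suitable space, and
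$$|\Omega|\le(q|J|)^{4t}\le\log_2R .$$
For $z=(j,v)$, let $\Omega_z=\{u_j=v\}$. This set has size $|\Omega|/q$, and on it the other variables are uniform and $(2t-1)$-wise independent.

**The code.** Put $m=\lfloor q\log_2R/|\Omega|\rfloor\ge1$, so that $m|\Omega|\ge\frac12q\log_2R$. Choose a maximal set of words in $\{0,1\}^{\Omega\times[m]}$ such that any two agree in at most a $3/4$ fraction of positions.

By Hoeffding's inequality, each word excludes at most an $e^{-m|\Omega|/8}$ fraction of all words. So the code has size
$$N\ge e^{m|\Omega|/8}\ge R^{q/16}.$$
Identify it with $[N]$. Let $\pi_z(x)$ be the restriction of $x$ to $\Omega_z\times[m]$. It consists of $m|\Omega|/q\le\log_2R$ bits, so it can be encoded in $[R]$.

**The test.** For codewords $x,y$ and a point $o\in\Omega$, let $g_{x,y}(o)$ be the fraction of $i\in[m]$ with $x(o,i)=y(o,i)$. Then $\mathbb Eg_{x,y}=1$ if $x=y$, and $\mathbb Eg_{x,y}\le3/4$ otherwise. Therefore
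$$\mathcal D_0(g_{x,y})=2\cdot\mathbf 1\{x=y\}-1 .$$

For $z\in Z_l$, define
$$h_{y,z}(\pi_z(x))=\gamma^{-(l-1)}\,\mathcal D_{l-1}\big(g_{x,y}|_{\Omega_z}\big),$$
and set $h_{y,z}=0$ at unused values. The right side depends on $x$ only through $\pi_z(x)$. It lies in $[-1,1]$ by Lemma 5 applied on $\Omega_z$.

Splitting the sum that defines $\mathcal D_l$ according to whether $l\in I$ gives
$$\mathcal D_{l-1}(g)-\mathcal D_l(g)=\frac1{n_l}\sum_{z\in Z_l}\mathcal D_{l-1}\big(g|_{\Omega_z}\big).$$
Summing over $l=1,\dots,t$ with $g=g_{x,y}$, we obtain
$$\sum_{l=1}^t\frac{\gamma^{l-1}}{n_l}\sum_{z\in Z_l}h_{y,z}(\pi_z(x))=2\cdot\mathbf 1\{x=y\}-1-\mathcal D_t(g_{x,y}).$$
By Lemma 5, the last term is at most $\gamma^t$ in absolute value. This proves (3). ∎
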